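\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\sP}{\mathscr P}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\e}{\varepsilon}
\newcommand{\dv}{\operatorname{div}}

\begin{document}
\title{Equilibrium Plans and the Mean-field Limit for\\
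Time-Inconsistent McKean--Vlasov Control on the Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the mean-field limit of a time-inconsistent control problem for $N$ interacting diffusions on the torus. The noise is additive, the control cost is quadratic with a $C^1$ weight, and the other data are continuous and $C^1$ in the evaluation time. On every finite horizon we construct a continuous function $\bar V$ of time and distribution, and prove that the limits of approximate closed-loop equilibria are exactly the relaxed McKean--Vlasov plans along which no self expects to pay more than $\bar V$. Strategies may depend on the history and on public signals, and ``approximate'' means that the gains from deviating, summed over all selves, tend to zero. Such plans always exist. Each is also a limit of unique exact equilibria after a path-dependent perturbation of the terminal cost that vanishes uniformly. A classical solution of the equilibrium HJB equation on the Wasserstein space, when there is one, describes one of the limits. Under a nondegeneracy condition there are both cheaper and costlier limits, however short the horizon.
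\end{abstract}

\section{Introduction}

Let $W$ be a $d$-dimensional Brownian motion, and consider on the torus $\T^d$ the controlled McKean--Vlasov equation
\begin{equation}\label{mkv}
dX_s=[a(s,X_s,\mu_s)+u_s]\,ds+dW_s,\qquad \mu_s=\text{law}(X_s),\qquad t\le s\le T .
\end{equation}
The decision maker at time $\tau\le t$, called \emph{self} $\tau$, evaluates the control $u$ by
\begin{equation}\label{cost}
\int_t^T\Big[\tfrac12R(\tau;s)\,\E|u_s|^2+F(\tau;s,\mu_s)\Big]ds+G(\tau;\mu_T).
\end{equation}
The dependence on $\tau$, which arises for instance from non-exponential discounting, makes the problem time-inconsistent. One therefore looks for a closed-loop equilibrium of the game played by the selves.

For distribution-independent problems this leads to the equilibrium Hamilton--Jacobi--Bellman (HJB) equation of Yong \cite{Yong}; see \cite{HP} for the non-Markovian theory and \cite{LMW1} for global well-posedness under uniform ellipticity. For McKean--Vlasov dynamics, Mei and Zhu \cite{MZ} freeze the flow $\mu$, solve Yong's equation, and take a fixed point. They obtain existence, and uniqueness under smallness or strong dissipativity. They also observe \cite[Remark 2.1(3)]{MZ} that two ways of writing the same functional $G$ as an expectation lead to different equilibria. The explanation is that their equilibrium belongs to a mean-field game, in which a deviation does not move $\mu$. For such games there are now general existence theorems \cite{BWYZ,WZ} and convergence results \cite{BW,PR}.

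That remark leaves open what the equilibria of the \emph{control} problem \eqref{mkv}--\eqref{cost} are. Liang, Yu and Zhang \cite{LYZ} characterize smooth Markov equilibria by an equilibrium HJB equation on the Wasserstein space. They solve it for linear-quadratic problems and, under a smallness condition, for a special non-quadratic class. In the time-consistent case the McKean--Vlasov problem is justified by Lacker's theorem \cite{Lacker}: its solutions are exactly the limits of nearly optimal controls of $N$ particles. We know of no analogue under time-inconsistency. In one direction, \cite{YY} constructs approximate $N$-agent equilibria for a discrete-time stopping problem.

This paper proves such an analogue. We construct a function $\bar V$ from the data $a,R,F,G$ alone. We then show (Theorem \ref{main}) that a possibly random controlled flow is a limit of approximate $N$-particle equilibria if and only if
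\begin{equation}\label{intro}
\E\big[\text{cost of self }s\ \big|\ \mu_\sigma,\ \sigma\le s\big]\le \bar V(s,\mu_s)\qquad\text{for every }s .
\end{equation}
Here strategies may use the history and public signals, the error is summed over the selves, and a limit may waste control effort. Flows satisfying \eqref{intro} exist on every horizon. Only Assumption \ref{ass} is used, so no smallness is needed, and no convexity, monotonicity or differentiability in $\mu$. For exponential discounting, $\bar V$ is the value function and \eqref{intro} means optimality. In general $\bar V$ is the cost of the worst equilibrium. Under a nondegeneracy condition it lies strictly above any classical solution of the equilibrium HJB equation (Theorem \ref{classical}).

The limit is degenerate because the noise in the empirical measure vanishes. The closest work on degenerate problems is by L\"u, Ma and Wang \cite{LMW2}, in finite dimension. They define a set-valued solution through limits of approximate Markov equilibria and derive necessary conditions, among them a viscosity inequality for the largest cost. For multivalued solutions these conditions are shown to be sufficient under an additional Osgood-type hypothesis. Our necessary condition is related to theirs, and our main task is to prove that it is always sufficient.

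Several ideas come from game theory. Worst punishments and self-generation are due to \cite{Abreu,APS}, and were applied to a time-inconsistent consumer in discrete time in \cite{BRY}. The word ``sustainable'' is taken from \cite{CK}. Radner showed that small errors can support cooperation on a finite horizon \cite{Radner1}, and that statistical tests can enforce behaviour \cite{Radner2}. Conditions like \eqref{intro} describe Nash payoffs of differential games \cite{BCR}, with thresholds given by zero-sum values. In our problem every punishment must itself be an equilibrium of a continuum of selves, so the threshold is part of the unknown. Moreover, the $N$-particle problem has only one equilibrium, so the punishments have to be generated from an arbitrarily small terminal perturbation.

Section \ref{s2} sets up the McKean--Vlasov problem and Section \ref{s3} the particle problem. Section \ref{s4} defines equilibrium plans and proves the main theorem. Section \ref{s5} treats classical solutions, and Section \ref{s6} concludes.

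\subsection{Notations and Preliminaries}

Let $\T^d=\R^d/(2\pi\mathbb Z)^d$, and let $\sP$ be the compact space of probability measures on $\T^d$ with the Wasserstein-2 metric $w$. Write $\langle f,\mu\rangle=\int f\,d\mu$ and $\|\alpha\|_\mu^2=\langle|\alpha|^2,\mu\rangle$, and let $g_h$ be the heat kernel at time $h$. Constants $C$ and concave moduli of continuity $\omega$ may change from line to line. They do not depend on $N$ unless we say so.

A \emph{path} on $[t,T]$ is a pair $p=(\mu,\kappa)$, where $\mu\in C([t,T];\sP)$ and $\kappa$ is a finite nonnegative measure on $[t,T]$. We use uniform convergence for $\mu$ and weak convergence for $\kappa$. To compare different starting times, we put $\mu=\mu_t$ and $\kappa=0$ on $[0,t)$. The \emph{outcome} of a random path is $(\text{law}(\mu),\E\kappa)$. It determines the expectation of every \emph{test functional}
\begin{equation}\label{test}
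\Psi(p)=\chi(\mu)+\int b\,d\kappa,\qquad \chi,\ b\ \text{bounded and uniformly continuous}.
\end{equation}
The distance between two outcomes is $\sup|\E\Psi(p)-\E\Psi(p')|$, taken over $1$-Lipschitz $\chi,b$ bounded by $1$. On outcomes of bounded mass, $\E\Psi$ is uniformly continuous for this distance, uniformly over bounded equicontinuous families of $(\chi,b)$.

We use three known results.
\begin{itemize}
\item[(P1)] \cite{Trevisan} A continuous flow solving $\partial_s\mu=\frac12\Delta\mu-\dv(\beta\mu)$ with $\int\|\beta_s\|^2_{\mu_s}ds<\infty$ is the marginal flow of a weak solution of $dX=\beta_s(X)ds+dW$. Conversely, the marginals of an It\^o process $dX=\beta_sds+dW$ with square-integrable drift solve the equation with drift $\E[\beta_s|X_s=\cdot\,]$.
\item[(P2)] \cite{Kaz} The stochastic exponential of a continuous BMO martingale $M$ is uniformly integrable. The associated Girsanov transform preserves BMO norms up to factors depending only on the BMO norm of $M$.
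\item[(P3)] \cite{Kob} A scalar Brownian backward SDE with bounded terminal value, whose driver $f_s(z)$ is continuous in $z$ and bounded by $C(1+|z|^2)$, has a solution $(Y,Z)$ with $Y$ bounded and $Z$ square integrable.
\end{itemize}

\section{Time-inconsistent Control of the Distribution}\label{s2}

The following assumption is in force throughout.

\begin{assumption}\label{ass}
The drift $a:[0,T]\times\T^d\times\sP\to\R^d$ is continuous, and $R:[0,T]^2\to(0,\infty)$ is $C^1$. The costs $F:[0,T]^2\times\sP\to\R$ and $G:[0,T]\times\sP\to\R$ are continuous, with continuous derivatives $\partial_\tau$ in the first variable.
\end{assumption}

Multiplying the costs of self $\tau$ by $\exp(-\int_0^\tau\partial_\tau R(s;s)/R(s;s)\,ds)$ does not change her preferences. We measure all costs in these units, so that
\begin{equation}\label{norm}
\partial_\tau R(s;s)=0 .
\end{equation}
Write $r(s)=R(s;s)$ and $F_s(\gamma)=F(s;s,\gamma)$. For a path $p$ put
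\begin{gather*}
J(\tau;s,p)=\int_{[s,T]}R(\tau;\sigma)\,\kappa(d\sigma)+\int_s^TF(\tau;\sigma,\mu_\sigma)\,d\sigma+G(\tau;\mu_T),\\
\cY_s(p)=J(s;s,p),\qquad \cD_s(p)=-\partial_\tau J(s;s,p).
\end{gather*}
Thus $\cY_s$ is the cost of self $s$, and self $s-h$ values the same continuation at about $\cY_s+h\cD_s$. By Fubini's theorem, for $s\le s'$,
\begin{equation}\label{fub}
\cY_s=\int_{[s,s')}r\,d\kappa+\int_s^{s'}\big(F_\sigma(\mu_\sigma)+\cD_\sigma\big)d\sigma+\cY_{s'} .
\end{equation}
By \eqref{norm} the kernel $1_{\{\sigma\ge s\}}\partial_\tau R(s;\sigma)$ is continuous. Hence the $\cD_s$ form a bounded equicontinuous family of test functionals, an atom of $\kappa$ at $s$ does not affect $\cD_s$, and
\begin{equation}\label{Dcont}
|\cD_s-\cD_{s'}|\le\omega(s'-s)\big(1+\kappa([s,T])\big).
\end{equation}

\begin{definition}
A path is \emph{feasible} from $(t,\gamma)$ if $\mu_t=\gamma$ and, for some Borel vector field $\alpha$,
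\begin{equation}\label{FP}
\partial_s\mu=\tfrac12\Delta\mu-\dv\big((a(s,\cdot,\mu_s)+\alpha_s)\mu\big),\qquad \kappa(ds)\ge\tfrac12\|\alpha_s\|_{\mu_s}^2ds .
\end{equation}
A \emph{plan} from $(t,\gamma)$ is a random feasible path with $\E\kappa([t,T])<\infty$. We write $\cH_s=\sigma(\mu_{s'}:s'\le s)$.
\end{definition}

The measure $\kappa$ is the control effort. Its excess over $\frac12\|\alpha_s\|^2_{\mu_s}ds$ is \emph{waste}, which rapidly oscillating controls produce in the limit.

\begin{lemma}\label{feas}
{\rm(1)} A feasible path satisfies $w^2(\mu_s,\mu_{s'})\le C(s'-s)(1+\kappa([s,s']))$.

{\rm(2)} A path is feasible if and only if, for all smooth $f$ and $t\le s<s'\le T$,
\begin{equation}\label{dual}
\langle f_{s'},\mu_{s'}\rangle-\langle f_s,\mu_s\rangle-\int_s^{s'}\big\langle\partial_\sigma f+\tfrac12\Delta f+a\cdot\nabla f+\tfrac12|\nabla f|^2,\mu_\sigma\big\rangle d\sigma\le\kappa([s,s']).
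\end{equation}
For a plan, $\alpha$ can be chosen $(\cH_s)$-predictable.

{\rm(3)} For a feasible path, $\nu=\mu*g_h$ solves $\partial_s\nu=\frac12\Delta\nu-\dv(\beta\nu)$ with $\beta=(((a+\alpha)\mu)*g_h)/\nu$, and
\[
\|\beta_s-a(s,\cdot,\nu_s)\|_{\nu_s}\le\|\alpha_s\|_{\mu_s}+\omega(h),\qquad \|\beta_s\|_{C^1}\le C_h(1+\|\alpha_s\|_{\mu_s}).
\]
\end{lemma}

\begin{proof}
(1) follows from (P1).

(2) This is the duality of \cite{DG}. Necessity is Young's inequality. Conversely, take $[s,s']=[t,T]$ and rescale $f$. The part of \eqref{dual} that is linear in $f$ is then seen to be a bounded functional of $\nabla f\in L^2(\mu_sds)$. Its Riesz representative $\alpha$ lies in the closure of the gradients and solves the equation in \eqref{FP}. Taking the supremum over $f$ in \eqref{dual} gives $\frac12\int_s^{s'}\|\alpha\|^2_\mu\le\kappa([s,s'])$. For almost every $s$, this $\alpha_s$ is recovered by the Gram--Schmidt procedure from the left derivatives of $s\mapsto\langle f,\mu_s\rangle$, with $f$ running over the trigonometric monomials. So it is predictable.

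(3) We have $\beta_s(y)=\E[a(s,\Xi,\mu_s)+\alpha_s(\Xi)\,|\,\Xi+W_h=y]$, where $\Xi\sim\mu_s$ is independent of $W_h$. Jensen's inequality gives the first bound. The second holds because $g_h$ is smooth and positive.
\end{proof}

\subsection{An Auxiliary Time-consistent Problem}

For a bounded Borel function $\phi$ on $[0,T]\times\sP$, set
\begin{equation}\label{Vphi}
V^\phi(t,\gamma)=\inf\Big\{\int r\,d\kappa+\int_t^T\big(F_s(\mu_s)+\phi(s,\mu_s)\big)ds+G(T;\mu_T)\Big\},
\end{equation}
where the infimum is over feasible paths from $(t,\gamma)$.

\begin{lemma}\label{Vcont}
$V^\phi$ is continuous, and along every feasible path
\begin{equation}\label{dpp}
V^\phi(s,\mu_s)\le\int_{(s,s')}r\,d\kappa+\int_s^{s'}\big(F_\sigma(\mu_\sigma)+\phi(\sigma,\mu_\sigma)\big)d\sigma+V^\phi(s',\mu_{s'}).
\end{equation}
\end{lemma}

\begin{proof}
Removing waste and concatenating gives \eqref{dpp}. Nearly optimal paths have bounded effort. Represent one, starting from $(t,\gamma)$, by a process $X$ as in (P1). Let $h=w(\gamma,\gamma')>0$, and choose at time $t$ a random vector $\Xi$ with $X_t+\Xi\sim\gamma'$ and $\E|\Xi|^2=h^2$. The process $X_s+(1-(s-t)/h)^+\Xi$ agrees with $X$ after $t+h$. Before that time, the $L^2$ norm of its control exceeds that of $X$ by at most $1+2\|a\|_\infty$. Hence $V^\phi(t,\gamma')\le V^\phi(t,\gamma)+\omega(h)$.

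For continuity in time, apply \eqref{dpp} to the heat flow for one inequality, and restrict a nearly optimal path for the other. In both cases use Lemma \ref{feas}(1) and the continuity in $\gamma$.
\end{proof}

\section{Time-inconsistent Control of $N$ Particles}\label{s3}

We use the weak formulation. A \emph{system} starting at time $t$ consists of three independent objects under a probability $\PP$:
\begin{itemize}
\item an initial configuration $X_t\in(\T^d)^N$;
\item a Brownian motion $W=(W^1,\dots,W^N)$ with $W_t=0$;
\item a right-continuous filtration $(\cG_s)$ of \emph{public signals}, with $\cG_t$ trivial and $\cG_T$ finite.
\end{itemize}
They generate the augmented filtration $(\cF_s)$. Put $X^i_s=X^i_t+W^i_s$ and $m_s=\frac1N\sum_i\delta_{X^i_s}$.

A \emph{control} is a progressive process $u=(u^1,\dots,u^N)$ with $\int u\cdot dW$ in BMO. It is a functional of the past states and signals, hence a closed-loop strategy. By (P2) it defines $\PP^u\sim\PP$, under which
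\[
dX^i_s=[a(s,X^i_s,m_s)+u^i_s]\,ds+dW^{u,i}_s
\]
with a Brownian motion $W^u$. We write $\E^u_s=\E^u[\,\cdot\,|\cF_s]$.

A \emph{fine} is a bounded $\cF_T$-measurable variable $\xi\ge0$. It adds $R(\tau;T)\xi$ to the terminal cost, and the original problem is $\xi=0$. Set
\[
e^u_s=\frac1{2N}\sum_i|u^i_s|^2,\qquad \ell^u_s=r(s)e^u_s+F_s(m_s),\qquad p^u=(m,\ e^u_sds+\xi\delta_T).
\]
The outcome of $u$ is that of $p^u$ under $\PP^u$.

Fix $u$ and $\xi$, and define the bounded c\`adl\`ag processes
\[
Y_s=\E^u_s\cY_s(p^u),\qquad D_s=\E_s^u\cD_s(p^u).
\]
By \eqref{fub}, $Y+\int(\ell^u+D)$ is a $\PP^u$-martingale. It is the sum of a BMO martingale $\int Z\cdot dW^u$ and finitely many jumps at the signal times. These jumps are centred under every $\PP^v$. For another control $v$, put
\[
\Gamma_s(v)=r(s)(e^u_s-e^v_s)+Z_s\cdot(u_s-v_s).
\]
The next lemma says that $\Gamma_s(v)$ is the rate at which self $s$ gains by deviating to $v$. Identity \eqref{edpp} is a form of the extended dynamic programming principle of \cite{HP}.

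\begin{lemma}\label{gain}
For every control $v$ and $s\le s'$,
\begin{equation}\label{edpp}
Y_s=\E^v_s\Big[Y_{s'}+\int_s^{s'}\big(\ell^v+D+\Gamma(v)\big)d\sigma\Big].
\end{equation}
If $v^h$ equals $v$ before $s+h$ and $u$ afterwards, then in $L^1(\PP^v)$
\begin{equation}\label{spike}
Y_s-\E_s^{v^h}\cY_s(p^{v^h})=\E^v_s\int_s^{s+h}\Gamma(v)\,d\sigma+o(h).
\end{equation}
\end{lemma}

\begin{proof}
The relation $dW^u=dW^v+(v-u)ds$ gives \eqref{edpp}. By \eqref{fub} and \eqref{Dcont}, the cost of $v^h$ is $\E^v_s[\int_s^{s+h}\ell^v+Y_{s+h}+hD_{s+h}]+o(h)$. Subtract this from \eqref{edpp} and use the right-continuity of $D$.
\end{proof}

\begin{definition}\label{eqN}
The control $u$ is an \emph{equilibrium with fine} $\xi$ if $\Gamma(v)\le0$ almost everywhere for every $v$. It is an \emph{$\e$-equilibrium} if, for $\xi=0$,
\[
\E^v_s\int_s^T\Gamma_\sigma(v)\,d\sigma\le\e\qquad\text{a.s., for all $s$ and all controls $v$.}
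\]
\end{definition}

By \eqref{spike} and Lebesgue's differentiation theorem, the first notion is the usual local optimality, with the limit taken in probability. Maximizing over $v$ shows that it is equivalent to
\begin{equation}\label{foc}
u=-NZ/r,\qquad\text{and then}\qquad\Gamma(v)=-r\,e^{v-u}.
\end{equation}
The second notion bounds the total gain of all later selves after any history. It holds, in particular, if no self can gain at a rate above $\e/T$. If the data do not depend on $\tau$, then $D=0$, and it means $\e$-optimality after every history.

\subsection{Existence, Uniqueness and Uniform Bounds}

\begin{lemma}\label{bounds}
{\rm(1)} An equilibrium with a fine $\xi\le\e$ is a $C\e$-equilibrium.

{\rm(2)} There is a constant $K$, depending only on the data, such that every $1$-equilibrium satisfies
\[
|Y_s|+|D_s|+\E^u_s\Big(\int_s^Te^u\Big)^2\le K,\qquad \E^u_sw^2(m_s,m_{s'})\le K(s'-s).
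\]
These bounds also hold when $s$ is a stopping time.
\end{lemma}

\begin{proof}
(1) Removing the fine changes $Y$ and $D$ by at most $C\e$. Now use \eqref{edpp}.

(2) Let $k(s)=\sup_{\sigma\ge s}\|\E^u_\sigma\int_\sigma^Te^u\|_\infty$, which is finite by (P2). Then $|D_s|\le C(1+k(s))$, and \eqref{edpp} with $v=0$ gives $Y_s\le C+C\int_s^Tk$. On the other hand $Y_s\ge(\min R)\,\E^u_s\int_s^Te^u-C$. Gronwall's inequality bounds $k$. The remaining bounds follow from
$\E^u_s(\int_s^Te^u)^2=2\E^u_s\int_s^Te^u_\sigma\,\E^u_\sigma[\int_\sigma^Te^u]\,d\sigma\le2k(s)^2$
and the state equation.
\end{proof}

\begin{lemma}\label{extend}
Fix a system, a fine, and a control on $[t',T]$. The control has a unique extension to $[t,T]$ satisfying \eqref{foc} on $[t,t']$. In particular, for every system and fine there is exactly one equilibrium.
\end{lemma}

\begin{proof}
Constants in this proof may depend on $N$, the fine and the given control. Those data determine $Y_{t'}$. Let $\mathbf a=(a(s,X^i_s,m_s))_i$. Given a bounded progressive process $\hat D$, solve
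\[
\hat Y_s=Y_{t'}+\int_s^{t'}\Big(F_\sigma(m_\sigma)+\hat D+\hat Z\cdot\mathbf a-\frac N{2r}|\hat Z|^2\Big)d\sigma-\int_s^{t'}\hat Z\cdot dW-(M_{t'}-M_s).
\]
Between signal times we use (P3). At signal times we take conditional expectations, and $M$ collects the resulting jumps. Taking $\E^0_s$ bounds $\hat Z$ in BMO, so $u=-N\hat Z/r$ is a control. We have
\[
\hat Y_s=\E^u_s\Big[Y_{t'}+\int_s^{t'}(\ell^u+\hat D)\Big]\le\E^0_s\Big[Y_{t'}+\int_s^{t'}(\ell^0+\hat D)\Big].
\]
This bounds $\E^u_s\int_s^{t'}e^u$. Consequently $\Phi(\hat D)_s:=\E^u_s\cD_s(p^u)$ satisfies $|\Phi(\hat D)_s|\le C_0(1+\int_s^{t'}\|\hat D_\sigma\|_\infty d\sigma)$. So $\Phi$ preserves the set $\{|\hat D_s|\le C_0e^{C_0(t'-s)}\}$, on which the BMO norms are bounded. By Gronwall's inequality this set contains every bounded fixed point.

Take $\hat D^1,\hat D^2$ in this set and let $j(s)=\int_s^{t'}\|\hat D^1_\sigma-\hat D^2_\sigma\|_\infty d\sigma$. Under $\PP^{(u^1+u^2)/2}$, the process $\hat Y^1-\hat Y^2+\int(\hat D^1-\hat D^2)$ is a martingale. Hence $(u^1-u^2)1_{[s,t']}$ has BMO norm at most $Cj(s)$. In particular $u$ is determined by $\hat D$.

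For fixed $s$, let $Z'$ be the Brownian integrand of $\sigma\mapsto-\E^{u^2}_\sigma\partial_\tau J(s;\sigma,p^{u^2})$. It is bounded in BMO. Changing the measure as in \eqref{edpp},
\[
\Phi(\hat D^1)_s-\Phi(\hat D^2)_s=\E_s^{u^1}\int_s^{t'}\Big[-\partial_\tau R(s;\sigma)(e^{u^1}-e^{u^2})+Z'\cdot(u^1-u^2)\Big]d\sigma .
\]
By the Cauchy--Schwarz inequality this is at most $Cj(s)$ in absolute value. Picard iteration now gives a unique fixed point. By \eqref{edpp}, fixed points correspond exactly to extensions satisfying \eqref{foc}.
\end{proof}

\subsection{Compactness and Approximation}

\begin{lemma}\label{tight}
Let $u^n$ be $1$-equilibria with $N_n\to\infty$, let $s_n\to t$, and let $A_n\in\cF_{s_n}$ be non-null. Under $\PP^{u^n}(\cdot|A_n)$, the paths $p^{u^n}|_{[s_n,T]}$ are tight and their efforts are uniformly integrable. Every limit law is carried by feasible paths on $[t,T]$.
\end{lemma}

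\begin{proof}
The efforts are bounded in $L^2$ by Lemma \ref{bounds}. The state equation bounds the squared $\frac13$-H\"older norm of $m$ by $C(1+\int e^u)$ plus a multiple of the average squared H\"older norm of the $W^{u,i}$. This gives tightness. By It\^o's formula and Young's inequality, $p^{u^n}$ satisfies \eqref{dual} up to a martingale increment of variance $O(1/N_n)$. Since $\kappa([s,s'])$ is upper semicontinuous in $\kappa$, \eqref{dual} passes to the limit.
\end{proof}

Given a plan and a partition $t=s_0<\dots<s_k=t'$, define
\begin{equation}\label{ebar}
\bar e_s=\frac{\E[\kappa([s_j,s_{j+1}))\,|\,\cH_{s_j}]}{s_{j+1}-s_j},\qquad s_j\le s<s_{j+1}.
\end{equation}

\begin{lemma}\label{recov}
Let $p$ be a plan from $(t,\gamma)$, let $t<t'\le T$ and $\theta>0$. There exist
\begin{itemize}
\item a partition of $[t,t']$ of mesh at most $\theta$, and signals with $\cG_s=\cG_{s_j}\subset\cH_{s_j}$ on $[s_j,s_{j+1})$;
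\item a continuous flow $\hat\mu$ and a bounded process $\hat e\ge0$, both adapted to the signals;
\item a radius $\rho>0$, and controls $v=v^N$ on $[t,t']$ with $|v^i|$ bounded uniformly in $i$ and $N$,
\end{itemize}
with the following two properties. First,
\begin{equation}\label{rec1}
\E\Big[\sup_{s\le t'}w(\hat\mu_s,\mu_s)+\int_t^{t'}|\hat e-\bar e|\,ds\Big]\le\theta .
\end{equation}
Second, the process
\begin{equation}\label{rec2}
L_s=w(m_s,\hat\mu_s)+\Big|\int_t^s(e^v-\hat e)\,d\sigma+\frac1N\int_t^sv\cdot dW^v\Big|
\end{equation}
satisfies $\E^v_t\sup_{s\le t'}L_s\le\theta$ on $\{w(m_t,\gamma)<\rho\}$ for all large $N$, whatever the law of $X_t$.
\end{lemma}

\begin{proof}
Take $h$ small, and $\nu,\beta$ as in Lemma \ref{feas}(3). Approximate $\beta$ in $L^2(ds\,d\PP;C^1)$ by an adapted dyadic step process $\hat\beta$ with finitely many values. Let $\hat\mu$ be the flow with drift $\hat\beta$ and initial value $\nu_t$, and put $\hat k_s=\frac12\|\hat\beta_s-a(s,\cdot,\hat\mu_s)\|^2_{\hat\mu_s}$. As $\hat\beta\to\beta$, Gronwall's inequality gives $\hat\mu\to\nu$ in probability, and then $\hat k\to\frac12\|\beta-a(\cdot,\cdot,\nu)\|_\nu^2$ in $L^1(ds\,d\PP)$. Thus $\E\sup w(\hat\mu,\mu)$ and $\E\int(\hat k-\frac12\|\alpha\|_\mu^2)^+$ can be made arbitrarily small.

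Now refine the dyadic partition. The process $\bar e$ dominates the conditional cell averages of the predictable process $\frac12\|\alpha\|^2_\mu$, and these converge to it in $L^1$ by martingale convergence. So $\E\int(\hat k-\bar e)^+$ is small. Let $\hat e$ be the maximum of $\hat k$ and an adapted finite-valued step approximation of $\bar e$. The two step processes generate the signals, and \eqref{rec1} holds.

Choose points $y^1,\dots,y^N$ whose empirical measure tends to $\nu_t$, and label them so that they are optimally matched to $X_t$. For a fixed unit vector $\mathbf e$, put
\begin{gather*}
Q_s=\mathbf e\int_t^s\sqrt{2(\hat e-\hat k)}\,\operatorname{sgn}(\sin N\sigma)\,d\sigma,\qquad \tilde X^i_s=y^i+W^i_s-Q_s,\\
v^i_s=\hat\beta_s(\tilde X^i_s)-a(s,X^i_s,m_s)+\dot Q_s .
\end{gather*}
Under $\PP^v$, given $X_t$ and the signals, the $\tilde X^i$ are independent diffusions with drift $\hat\beta$. The law of their empirical flow $\tilde m$ does not depend on $X_t$, and $\tilde m\to\hat\mu$ in probability.

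By the Riemann--Lebesgue lemma $\dot Q\to0$ weakly, so $Q\to0$ uniformly. For large $N$, the root mean square distance between the $X^i$ and the $\tilde X^i$ is therefore at most $\rho+C\sqrt h$. Replacing $a(s,X^i,m)$ by $a(s,\tilde X^i,\tilde m)$ in $v$ changes $e^v$ in $L^1(ds\,d\PP^v)$ by at most $\omega(\rho+\sqrt h)(1+\E\kappa([t,T]))$. After this replacement the cross term with $\dot Q$ vanishes in the limit, and $\int_t^se^v$ tends uniformly to $\int_t^s(\hat k+(\hat e-\hat k))=\int_t^s\hat e$. Finally, the stochastic integral in \eqref{rec2} is $O(N^{-1/2})$. It suffices to take $h$ and $\rho$ small.
\end{proof}

\section{Equilibrium Plans}\label{s4}

The next definition makes no reference to particles.

\begin{definition}\label{eqdef}
(1) Let $U$ be continuous on $[0,T]\times\sP$. A plan from $(t,\gamma)$ is \emph{$U$-sustainable} if
\begin{equation}\label{sust}
\E[\cY_s(p)\,|\,\cH_s]\le U(s,\mu_s)\qquad\text{a.s., for every }s\in[t,T].
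\end{equation}
(2) A bounded upper semicontinuous function $\phi$ on $[0,T]\times\sP$ is \emph{credible} if from every $(t,\gamma)$ there is a $V^\phi$-sustainable plan with $\E\cD_t(p)\ge\phi(t,\gamma)$.

\noindent(3) An \emph{equilibrium plan} is a plan that is $V^\phi$-sustainable for some credible $\phi$.
\end{definition}

Since $\cY_s$ and $\cH_s$ are left-continuous in $s$, it suffices to check \eqref{sust} at $s=t$ and on a dense set of times. Hence the conditional law of $p|_{[t',T]}$ given $\cH_{t'}$ is almost surely again a $U$-sustainable plan. Note also that \eqref{sust} implies
\begin{equation}\label{pot}
\E[\kappa([s,T])\,|\,\cH_s]\le C .
\end{equation}

In (2) we may add an atom of waste at time $t$ so that $\E\cY_t=V^\phi(t,\gamma)$. This changes neither $\cD_t$ nor the later constraints. Call the result the \emph{threat} at $(t,\gamma)$. An equilibrium plan is supported by the rule that any deviation is followed by the threat at the state reached.

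\begin{proposition}\label{localopt}
Let $\phi$ be credible and let $q=(\nu,\kappa)$ be feasible from $(s,\gamma)$, $s<T$. Let $q^h$ follow $q$ on $[s,s+h)$ and the threat at $(s+h,\nu_{s+h})$ afterwards. Then
\[
\limsup_{h\downarrow0}\frac{\E\cY_s(q^h)-V^\phi(s,\gamma)}h\ge0 .
\]
If $\phi$ is continuous at $(s,\gamma)$, the same holds with $\liminf$.
\end{proposition}

\begin{proof}
Put $k(h)=\phi(s+h,\nu_{s+h})$ and $\bar k(h)=h^{-1}\int_0^hk$. By \eqref{fub}, \eqref{Dcont} and \eqref{dpp}, the quotient is at least $k(h)-\bar k(h)-o(1)$. This proves the second claim. If $k-\bar k\le-\eta<0$ near $0$, then $\bar k'\le-\eta/h$ almost everywhere there. That is impossible because $\bar k$ is bounded.
\end{proof}

The main result is the following.

\begin{theorem}\label{main}
Suppose Assumption \ref{ass} holds, with arbitrary $T<\infty$.

{\rm(1)} There is a largest credible function $\bar\phi$. Put $\bar V=V^{\bar\phi}$. The equilibrium plans are exactly the $\bar V$-sustainable plans. For every $(t,\gamma)$ their outcomes form a nonempty compact convex set, over which
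\[
\max\E\cY_t=\bar V(t,\gamma),\qquad\max\E\cD_t=\bar\phi(t,\gamma).
\]

{\rm(2)} Start $N$ particles at time $t$ from configurations whose empirical measures tend to $\gamma$. The outcomes of $\e_N$-equilibria with $\e_N\to0$ are relatively compact. For an outcome $O$, the following are equivalent.
\begin{itemize}
\item[{\rm(i)}] $O$ is the outcome of an equilibrium plan from $(t,\gamma)$.
\item[{\rm(ii)}] $O$ is a subsequential limit of outcomes of $\e_N$-equilibria, for some systems and some $\e_N\to0$.
\item[{\rm(iii)}] There are systems and fines with $\|\xi^N\|_\infty\to0$ such that the outcomes of the unique equilibria converge to $O$ along the whole sequence.
\end{itemize}
\end{theorem}

\begin{remark}
(1) Removing waste preserves \eqref{sust}. So a random flow is a limit of equilibrium flows exactly when it satisfies \eqref{intro} with its minimal control effort.

(2) The set of equilibrium plans depends on $F$ and $G$ only as functionals of $\mu$. The ambiguity noted in \cite[Remark 2.1(3)]{MZ} does not arise.

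(3) For exponential discounting the normalized data do not depend on $\tau$. Then $\bar\phi=0$, and the equilibrium plans are the mixtures of optimal paths, as in \cite{Lacker}.
\end{remark}

\subsection{Limits of Approximate Equilibria}

Let $\cM$ be the set of $\psi\in C([0,T]\times\sP)$ with the following property: for some $k$, every $\frac1k$-equilibrium of every system with $N\ge k$ satisfies $D_s\le\psi(s,m_s)$ a.s.\ for all $s$. The set $\cM$ contains the constant $K$ and is stable under minima. Equilibria exist from every starting point by Lemma \ref{extend}, so all members of $\cM$ are at least $-K$. Hence
\[
\bar\phi:=\inf\cM
\]
is bounded and upper semicontinuous. By Lindel\"of's theorem it is the limit of a decreasing sequence in $\cM$. Put $\bar V=V^{\bar\phi}$.

\begin{lemma}\label{upper}
For every $\theta>0$ there is $k$ such that every $\frac1k$-equilibrium with $N\ge k$ satisfies $Y_s\le\bar V(s,m_s)+\theta$ a.s.\ for all $s$.
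\end{lemma}

\begin{proof}
Fix $s'<T$ and $\gamma$. By monotone convergence there are $\psi\in\cM$ and a feasible path from $(s',\gamma)$ without waste whose cost in \eqref{Vphi}, with $\psi$ in place of $\phi$, is below $\bar V(s',\gamma)+\theta/4$. Apply Lemma \ref{recov} to this deterministic path, for which no signals are needed. For large $N$ it gives a control with
\[
\E^v_{s'}\Big[\int_{s'}^T\big(\ell^v+\psi(\sigma,m_\sigma)\big)d\sigma+G(T;m_T)\Big]\le\bar V(s',m_{s'})+\theta/2
\]
whenever $m_{s'}$ is in a neighbourhood of $\gamma$.

Cover $\sP$ by finitely many such neighbourhoods, for each $s'$ in a fine finite grid, and take the minimum of the functions $\psi$ involved. From time $s$, use $v=0$ until the next grid time (or $T$), and then the control attached to the state reached. The claim follows from \eqref{edpp}, the inequality $D\le\psi(\cdot,m)$, and the uniform continuity of $\bar V$.
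\end{proof}

\begin{proposition}\label{necess}
In Lemma \ref{tight}, suppose that $u^n$ is an $\e_n$-equilibrium with $\e_n\to0$, and that $m_{s_n}\to\gamma$ uniformly on $A_n$. Then every limit is a $\bar V$-sustainable plan from $(t,\gamma)$. Moreover, $\bar\phi$ is credible.
\end{proposition}

\begin{proof}
Let $s>t$ be such that $\kappa(\{s\})=0$ a.s.\ in the limit. This excludes countably many times. Let $\chi\ge0$ be a bounded continuous functional of the flow up to time $s$. By Lemma \ref{upper},
\[
\limsup_n\E^{u^n}\big[\chi(m)\big(\cY_s(p^{u^n})-\bar V(s,m_s)\big)\,\big|\,A_n\big]\le0 .
\]
Uniform integrability yields \eqref{sust} at $s$. At the initial time the whole effort is counted, so $\E^{u^n}[Y_{s_n}|A_n]\to\E\cY_t$, and \eqref{sust} holds there too.

Now fix $(t,\gamma)$ and $n$. We claim that there are a $\frac1n$-equilibrium with $N\ge n$, a time $s_n$ and a non-null $A_n\in\cF_{s_n}$ on which
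\[
|s_n-t|+w(m_{s_n},\gamma)<\tfrac1n,\qquad D_{s_n}>\bar\phi(t,\gamma)-\tfrac1n .
\]
Otherwise the function $\bar\phi(t,\gamma)-\frac1n+(2K+1)n(|s-t|+w(\cdot,\gamma))$ would belong to $\cM$, contrary to the definition of $\bar\phi$. A limit of this sequence is $\bar V$-sustainable and has $\E\cD_t\ge\bar\phi(t,\gamma)$.
\end{proof}

\subsection{Implementation by Exact Equilibria}

Fix any credible $\phi$ and put $V=V^\phi$. Fix $\e>0$ so small that $C\e\le1$ in Lemma \ref{bounds}(1), and let $c_0=r(T)\e$. In this subsection, ``equilibrium'' means an equilibrium of some system with some fine $\xi\le\e$. We need three terms.

\begin{itemize}
\item An outcome $O$ is \emph{implementable} at $(t,\gamma)$ if for each $\theta>0$ there is $\rho>0$ with the following property. For all large $N$ and every law of $X_t$, some equilibrium starting at $t$ has, given $X_t$, an outcome within $\theta$ of $O$, a.s.\ on $\{w(m_t,\gamma)<\rho\}$.
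\item For $c\ge0$, $I(t,c)$ is the statement that all $(V+c)$-sustainable plans starting at time $t$ have implementable outcomes.
\item The level $c$ is \emph{enforceable} at $t$ if, for all large $N$ and every law of $X_t$, some equilibrium starting at $t$ has $Y_t\ge V(t,m_t)+c$ a.s.
\end{itemize}

Finitely many equilibria starting at $t'$ can be patched along an $\cF_{t'}$-measurable partition, using independent copies of their signals. The result still satisfies \eqref{foc} on $[t',T]$, and Lemma \ref{extend} extends it to earlier times.

Lemma \ref{step} shows that enforceable levels make plans implementable. Lemma \ref{punish} shows that implementable plans make levels enforceable slightly earlier. Together they propagate both properties backward from $T$.

\begin{lemma}\label{step}
For $0\le c'<c\le c_0$ there is $\delta>0$ with the following property. If $0<t'-t\le\delta$, if $I(t',c')$ holds, and if $c$ is enforceable at $t'$, then $I(t,c')$ holds.
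\end{lemma}

\begin{proof}
Let $p$ be a $(V+c')$-sustainable plan from $(t,\gamma)$, realized independently of $(X_t,W)$, and let $\theta\in(0,1)$. Below, $C$ and $\omega$ do not depend on $p$, $\theta$ or $N$. We write $o(1)$ for a quantity that vanishes when first $N\to\infty$ and then $\theta\to0$, uniformly in the time $s$ and in the initial condition.

\emph{Step 1. Construction.} Let $O'$ be the outcome of $p|_{[t',T]}$ given $\cH_{t'}$. It is a.s.\ implementable at $(t',\mu_{t'})$. By Lindel\"of's theorem there are outcomes $O_1,\dots,O_n$, implementable at $(t',\gamma_i)$ with accuracy $\theta$ and radii $\rho_i\le\theta$, and an $\cH_{t'}$-measurable index $\iota\in\{0,\dots,n\}$, such that $\PP(\iota=0)\le\theta$ and
\[
w(\mu_{t'},\gamma_\iota)<\rho_\iota/2,\qquad\operatorname{dist}(O',O_\iota)<\theta\qquad\text{on }\{\iota\ne0\}.
\]
Put $\theta_1=\min_i\rho_i/4$. Apply Lemma \ref{recov} with accuracy $\theta_1^2$, and reveal $\iota$ as a further signal at $t'$. Define
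\[
\zeta=t'\wedge\inf\{s:L_s\ge\theta_1\},\qquad A=\Big\{\sup_{s\le t'}L_s<\theta_1,\ \iota\ne0,\ w(m_{t'},\gamma_\iota)<\rho_\iota\Big\}\in\cF_\zeta .
\]
From time $t'$, play on $A$ the equilibrium that implements $O_\iota$, and on $A^c$ the one that enforces $c$. Extend this to an equilibrium $u$ on $[t,T]$.

In the rest of the proof we condition on an arbitrary non-null $\cF_t$-event contained in $\{w(m_t,\gamma)<\rho\}$. It suffices to show that the outcome of $u$ is then within $o(1)$ of that of $p$. Markov's inequality gives $\PP^v(A^c)\le2\theta$.

\emph{Step 2. Comparison with the plan.} For $s\in[t,t']$, let $z^s$ equal $v$ before $s\wedge\zeta$ and $u$ afterwards. Put
\[
\pi(s)=\E^{z^s}\Big[1_{A^c}+\int_t^\zeta e^{z^s-v}d\sigma\Big].
\]
Then $z^t=u$ and $\pi(t')\le2\theta$. Write $z=z^s$. We have $dW^v=dW^z+(z-v)d\sigma$ and $e^v+\frac1Nv\cdot(z-v)=e^z-e^{z-v}$. Also $L\le\theta_1$ up to $\zeta$, and $\frac1N\int v\cdot dW^z=O(N^{-1/2})$. The plan has the same law under $\PP^z$ as under $\PP$. With \eqref{rec1}, this gives
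\begin{equation}\label{before}
\E^z\sup_{s'\le\zeta}\Big[w(m_{s'},\mu_{s'})+\Big|\int_t^{s'}(e^z-\bar e-e^{z-v})\,d\sigma\Big|\Big]=o(1).
\end{equation}
In particular $\E^z\int_t^\zeta(e^z+e^{z-v})\le C+o(1)$. Indeed, $e^{z-v}=0$ before $s\wedge\zeta$, and Lemma \ref{bounds} applies afterwards.

Split $A^c$ into the events $B_j=A^c\cap\{s_j\le\zeta<s_{j+1}\}$ for $j<k$, and $B_k=A^c\cap\{\zeta=t'\}$. The signals are not affected by the control, and those available before $s_{j+1}$ are $\cH_{s_j}$-measurable. Therefore
\begin{equation}\label{ci}
\PP^z(B_j\,|\,p)\ \text{is $\cH_{s_j}$-measurable},\qquad \PP^z(A\,|\,p)\ \text{is $\cH_{t'}$-measurable}.
\end{equation}
Let $\bar p=(\mu,\bar\kappa)$, where $\bar\kappa=\bar e\,ds$ on $[t,t')$ and $\bar\kappa=\kappa$ on $[t',T]$. Its outcome is within $C\theta$ of that of $p$. For any fixed bounded equicontinuous family of test functionals \eqref{test},
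\begin{equation}\label{comp}
|\E^z\Psi(p^z)-\E\Psi(\bar p)|\le C\pi(s)+o(1).
\end{equation}
To see this, consider three contributions.
\begin{itemize}
\item The effort terms up to $\zeta$ differ by $\E^z\int_t^\zeta b\,e^{z-v}+o(1)$. This follows from \eqref{before} after approximating $b$ by Lipschitz functions.
\item On $A^c$ all remaining terms contribute at most $C\PP^z(A^c)$, by Lemma \ref{bounds} at $\zeta$, \eqref{pot} and \eqref{ci}.
\item On $A$ the flows are close up to $t'$, and the conditional outcomes after $t'$ are within $2\theta$ of each other. Extend $\chi$ to a uniformly continuous function of the two pieces of the flow and use \eqref{ci}. The contribution is $o(1)$.
\end{itemize}

\emph{Step 3. An upper bound from the equilibrium property.} Consider the test functional
\[
\Psi_0(p)=\int_{[t,t')}r\,d\kappa+\int_t^{t'}F_\sigma(\mu_\sigma)\,d\sigma+\cY_{t'}(p).
\]
By \eqref{edpp} and \eqref{foc},
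\[
\E^{z^s}\Big[\Psi_0(p^{z^s})+\int_t^{t'}D\,d\sigma\Big]=\E Y_t+\E^v\int_t^{s\wedge\zeta}r\,e^{v-u}d\sigma ,
\]
and the right side is nondecreasing in $s$. We compare $s$ with $t'$. Since $z^{s\wedge\sigma}$ agrees with $z^s$ before $\sigma$ and with $u$ afterwards,
\[
\E^{z^s}D_\sigma=\E^{z^{s\wedge\sigma}}\cD_\sigma(p^{z^{s\wedge\sigma}}).
\]
Hence $\E^{z^{t'}}D_\sigma-\E^{z^s}D_\sigma$ vanishes for $\sigma\le s$. For $\sigma>s$ it is at most $C(\pi(\sigma)+\pi(s))+o(1)$, by \eqref{comp}. Applying \eqref{comp} also to $\Psi_0$ and $z^{t'}$, we obtain
\begin{equation}\label{up}
\E^{z^s}\Psi_0(p^{z^s})-\E\Psi_0(\bar p)\le C\delta\,\pi(s)+C\int_s^{t'}\pi(\sigma)\,d\sigma+o(1).
\end{equation}

\emph{Step 4. A lower bound from the punishment.} Split both terms on the left of \eqref{up} at time $\zeta$. By \eqref{before}, the parts before $\zeta$ differ by $\E^z\int_t^\zeta r\,e^{z-v}+o(1)$. On $A$ the remaining parts differ by $o(1)$.

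On $B_j$ the level $c$ is enforced at $t'$. By Lemma \ref{bounds}, the remaining part of $\Psi_0(p^z)$ has $\cF_\zeta$-conditional expectation at least
\[
V(\zeta,m_\zeta)+c-\omega(\delta).
\]
The remaining part of $\Psi_0(\bar p)$ is at most $\int_{s_j}^{t'}r\bar e\,d\sigma+\cY_{t'}(p)+C\delta$. By \eqref{fub}, \eqref{ebar}, \eqref{pot} and sustainability, the $\cH_{s_j}$-conditional expectation of this quantity is at most
\[
V(s_j,\mu_{s_j})+c'+C\delta .
\]
By \eqref{ci}, this bound may be integrated over $B_j$. Finally, $\sum_j\E^z[1_{B_j}|V(\zeta,m_\zeta)-V(s_j,\mu_{s_j})|]=o(1)$ by \eqref{before} and Lemma \ref{feas}(1). Thus
\begin{equation}\label{low}
\E^{z}\Psi_0(p^{z})-\E\Psi_0(\bar p)\ge(\min r)\,\E^z\int_t^\zeta e^{z-v}d\sigma+(c-c'-\omega(\delta))\,\PP^z(A^c)-o(1).
\end{equation}

Choose $\delta$ so that $C\delta+\omega(\delta)\le\frac12\min\{c-c',\min r\}$. Then \eqref{up} and \eqref{low} give $\pi(s)\le C'\int_s^{t'}\pi+o(1)$, where $C'$ depends on $c-c'$. By Gronwall's inequality $\pi(t)=o(1)$. Now \eqref{comp} with $z=u$ completes the proof.
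\end{proof}

Since $\phi$ need not be continuous, we must be able to move a threat to nearby initial laws.

\begin{lemma}\label{move}
Let $p$ be a $V$-sustainable plan from $(t,\gamma)$, and let $\eta>0$. For all $\gamma'$ close enough to $\gamma$, there is a $(V+\eta)$-sustainable plan $p'$ from $(t,\gamma')$ with $\E\cD_t(p')\ge\E\cD_t(p)-\eta$.
\end{lemma}

\begin{proof}
If $t=T$, take $\kappa'=0$. Otherwise let $w(\gamma,\gamma')<h<T-t$. Choose $\Xi_0\sim\gamma$ and $\Xi$ with $\Xi_0+\Xi\sim\gamma'$ and $\E|\Xi|^2<h^2$. On $[t,t+h]$, let $\mu'_s$ be the law of $\Xi_0+(1-(s-t)/h)\Xi+W_s$. Afterwards let $\mu'_s=\mu_{s-h}*g_h$.

Let $\kappa^h$ be the image of $\kappa$ under $s\mapsto(s+h)\wedge T$. By Lemma \ref{feas}(3), the path $p'=(\mu',\kappa')$ is feasible for
\[
\kappa'=(1+\omega(h))\kappa^h+\big(\omega(h)+C1_{[t,t+h]}\big)ds .
\]
With $s^-=(s-h)\vee t$, we have $\cH'_s\subset\cH_{s^-}$, $w(\mu'_s,\mu_{s^-})\le\omega(h)$ and
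\[
|\cY_s(p')-\cY_{s^-}(p)|+|\cD_s(p')-\cD_{s^-}(p)|\le\omega(h)\big(1+\kappa([s^-,T])\big).
\]
Here Lemma \ref{feas}(1) is used for the terminal cost. The claim follows for small $h$ from \eqref{pot} and the uniform continuity of $V$.
\end{proof}

\begin{lemma}\label{punish}
Let $0<2\eta\le c\le c_0$, and suppose $I(t',c')$ holds for all $c'<c$. Then there is $\delta'>0$ such that, for every $t\ge0$ in $[t'-\delta',t']$, all levels below $c-4\eta(t'-t)$ are enforceable at $t$.
\end{lemma}

\begin{proof}
By credibility, upper semicontinuity and Lemma \ref{move}, each $\gamma$ has a neighbourhood with two properties. On it $\phi(t',\cdot)<\phi(t',\gamma)+\eta$, and each of its points starts a $(V+\eta)$-sustainable plan with $\E\cD_{t'}\ge\phi(t',\gamma)-\eta$. Take a finite subcover with centres $\gamma_i$ and a subordinate partition of unity $(\chi_i)$. Put
\[
\psi=\sum_i\chi_i\,(\phi(t',\gamma_i)+\eta).
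\]
Then $\psi$ is continuous and $\psi>\phi(t',\cdot)$. Given $\gamma'$, choose among the $i$ with $\chi_i(\gamma')>0$ one with the largest $\phi(t',\gamma_i)$. This gives a $(V+\eta)$-sustainable plan from $(t',\gamma')$ with $\E\cD_{t'}\ge\psi(\gamma')-2\eta$.

Let $c'\in[\eta,c)$ and $\theta>0$. Add waste at $t'$ so that $\E\cY_{t'}=V(t',\gamma')+c'$. The resulting outcomes are implementable. By a finite cover and patching, for large $N$ there is an equilibrium from $t'$ with
\[
Y_{t'}\ge V(t',m_{t'})+c'-\theta,\qquad D_{t'}\ge\psi(m_{t'})-3\eta\qquad\text{a.s.}
\]
Extend it backward to $t$. By \eqref{Dcont} and Lemma \ref{bounds}, $D_s\ge\E^u_sD_{t'}-\omega(t'-s)$. Hence there is $\delta'>0$, independent of $c'$, $\theta$ and $N$, such that
\[
D_s\ge\psi(m_s)-4\eta\quad\text{and}\quad\phi(s,\cdot)\le\psi\qquad\text{for }t'-\delta'\le s\le t' .
\]
The second inequality uses upper semicontinuity and compactness. By \eqref{edpp} with $v=u$,
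\[
Y_t\ge\E_t^u\Big[\int_t^{t'}\big(\ell^u+\psi(m_s)\big)ds+V(t',m_{t'})\Big]+c'-\theta-4\eta(t'-t).
\]
For large $N$ the conditional expectation is a.s.\ at least $V(t,m_t)-\theta$, for every initial law. If not, condition on the events where this fails and apply Lemma \ref{tight}. Since $\int_{(t,t')}r\,d\kappa$ is lower semicontinuous, the limit would contradict \eqref{dpp}. As $c'<c$ and $\theta$ are arbitrary, the lemma follows.
\end{proof}

\begin{proposition}\label{suff}
Every $V$-sustainable plan has an implementable outcome.
\end{proposition}

\begin{proof}
Let $\eta=\min\{c_0/4,c_0/(8T)\}$ and $c(t)=c_0-4\eta(T-t)$, so that $c(t)\ge c_0/2\ge2\eta$. Let $H(t)$ be the statement that $I(t,c')$ holds for all $c'<c(t)$. We prove $H(t)$ for every $t$.

A $(V+c')$-sustainable plan at time $T$ has $\E\kappa(\{T\})\le c'/r(T)$, which is at most $\e$ when $c'<c_0$. A constant fine implements its outcome, so $H(T)$ holds. By Lemma \ref{punish},
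\begin{equation}\label{left}
H(t')\ \Longrightarrow\ \text{all levels below $c(s)$ are enforceable at $s$, for $s\le t'$ near $t'$ (including $t'$).}
\end{equation}
Let $t_*$ be the infimum of the $t$ such that $H$ holds on $[t,T]$.

We first check $H(t_*)$, and may assume $t_*<T$. Given $c'<c(t_*)$, choose $c\in(c',c(t_*))$ and $t'>t_*$ within the distance $\delta$ of Lemma \ref{step}. By $H(t')$ and \eqref{left}, that lemma gives $I(t_*,c')$.

Suppose $t_*>0$. Take $t<t_*$ so close to $t_*$ that the conclusion of \eqref{left} holds on $[t,t_*]$. If $c'<c<c(t)$, then $c$ is enforceable throughout $[t,t_*]$. Finitely many applications of Lemma \ref{step} lead from $I(t_*,c')$ to $I(t,c')$. So $H$ holds on a left neighbourhood of $t_*$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Proposition \ref{suff} holds for every credible $\phi$ and every small $\e$. A diagonal argument gives (i)$\Rightarrow$(iii). Lemma \ref{bounds}(1) gives (iii)$\Rightarrow$(ii), because removing the fine changes the outcome by at most $\|\xi^N\|_\infty$. Lemma \ref{tight} and Proposition \ref{necess} give relative compactness and (ii)$\Rightarrow$(i). This proves part (2).

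If $p$ is an equilibrium plan from $(t,\gamma)$, then (ii) gives $\E\cD_t(p)=\lim D^N_t\le\psi(t,\gamma)$ for every $\psi\in\cM$. Thus $\E\cD_t(p)\le\bar\phi(t,\gamma)$. Applying this to the threats of a credible $\phi$ shows that $\phi\le\bar\phi$, and so $V^\phi\le\bar V$.

Since $\bar\phi$ is itself credible, it is the largest credible function, and its threats attain both maxima. The set of outcomes is convex because \eqref{sust} is linear in the law of $p$. It is closed by (iii), and relatively compact by \eqref{pot} and Lemma \ref{feas}(1). \qed

\section{The Case of a Classical Solution}\label{s5}

For our problem, the equilibrium HJB equation of \cite{LYZ} reads
\begin{equation}\label{master}
\begin{cases}
\partial_t\Theta+\big\langle(a+u^*)\cdot\partial_\mu\Theta+\frac12\dv_x\partial_\mu\Theta+\frac12R(\tau;t)|u^*|^2,\ \mu\big\rangle+F(\tau;t,\mu)=0,\\[1mm]
u^*(t,\cdot,\mu)=-\partial_\mu\Theta(t;t,\mu)/r(t),\qquad\Theta(\tau;T,\mu)=G(\tau;\mu).
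\end{cases}
\end{equation}
Here $\Theta=\Theta(\tau;t,\mu)$ with $\tau\le t$, and $\partial_\mu$ is the Lions derivative. Call a solution \emph{classical} if $\Theta$, $\partial_\tau\Theta$, $\partial_t\Theta$, $\partial_\mu\Theta$, $\partial_x\partial_\mu\Theta$ and $\partial_\tau\partial_\mu\Theta$ are continuous. In the units \eqref{norm}, set
\[
U(t,\mu)=\Theta(t;t,\mu),\qquad\phi(t,\mu)=-\partial_\tau\Theta(t;t,\mu),\qquad\partial_\mu\phi(t,\mu)=-\partial_\tau\partial_\mu\Theta(t;t,\mu).
\]

\begin{theorem}\label{classical}
Suppose Assumption \ref{ass} holds and \eqref{master} has a classical solution.

{\rm(1)} The function $\phi$ is credible, $V^\phi=U$, and the flows generated by $u^*$ are equilibrium plans.

{\rm(2)} If $t<T$ and $\|\partial_\mu\phi(t,\gamma)\|_\gamma>0$, then the costs $\E\cY_t$ of equilibrium plans from $(t,\gamma)$ fill an interval that contains $U(t,\gamma)$ in its interior. In particular $\bar V(t,\gamma)>U(t,\gamma)$.
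\end{theorem}

\begin{proof}
We use the chain rule \cite[Chapter 5]{CD}: along a feasible path,
\[
\frac d{ds}\Theta(\tau;s,\mu_s)=\partial_t\Theta+\big\langle(a+\alpha)\cdot\partial_\mu\Theta+\tfrac12\dv_x\partial_\mu\Theta,\ \mu_s\big\rangle .
\]
Every bounded continuous feedback generates a flow, by Schauder's theorem.

(1) Since $\partial_tU+\phi=\partial_t\Theta$ on the diagonal, the cost in \eqref{Vphi} of a path without waste equals $U(t,\gamma)+\frac12\int r\|\alpha-u^*\|_\mu^2ds$. So $V^\phi=U$. For such a path with $\alpha=u^*+\beta$, the chain rule also gives
\begin{equation}\label{var}
J(\tau;s,p)=\Theta(\tau;s,\mu_s)+\int_s^T\big\langle q(\tau;\sigma,\mu_\sigma)\cdot\beta_\sigma+\tfrac12R(\tau;\sigma)|\beta_\sigma|^2,\ \mu_\sigma\big\rangle d\sigma,
\end{equation}
where $q=\partial_\mu\Theta+Ru^*$. Taking $\beta=0$ proves (1).

(2) Let $\mathsf n=\partial_\mu\phi(t,\gamma)$, a continuous vector field. By \eqref{master} and \eqref{norm}, we have $q=0$ and $-\partial_\tau q=\partial_\mu\phi$ on the diagonal. Hence, uniformly in $x$,
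\[
-\partial_\tau q(\tau;\sigma,\mu)=\mathsf n+o(1),\qquad q(\tau;\sigma,\mu)=(\sigma-\tau)(\mathsf n+o(1))\qquad\text{as }(\tau,\sigma,\mu)\to(t,t,\gamma).
\]
Put $P(y)=-(y+\frac14)(1-y)^3$. On $[0,1]$,
\[
|P''(y)|\le C(1-y),\qquad\int_y^1(y'-y)P''(y')\,dy'=P(y),\qquad\int_0^1P''=\tfrac14 .
\]
Start from any $(t_1,\gamma_1)$ within distance $h$ of $(t,\gamma)$. Use $\beta_\sigma=h^2P''((\sigma-t_1)/h)\,\mathsf n$ on $[t_1,t_1+h]$ and $\beta=0$ afterwards. For $s=t_1+hy$, formula \eqref{var} gives
\begin{align*}
\cY_s(p)-U(s,\mu_s)&=h^4\|\mathsf n\|_\gamma^2\big[P(y)+o(1)(1-y)^3\big],\\
\cD_{t_1}(p)-\phi(t_1,\gamma_1)&=h^3\|\mathsf n\|_\gamma^2\big[\tfrac14+o(1)\big]
\end{align*}
as $h\to0$, uniformly in $y\in[0,1]$ and $(t_1,\gamma_1)$. For $s\ge t_1+h$ we have $\cY_s(p)=U(s,\mu_s)$.

Fix $h$ small. Then $p$ is $U$-sustainable, hence an equilibrium plan, and its initial cost is strictly below $U(t_1,\gamma_1)$. By Theorem \ref{main}(1), $\bar\phi-\phi$ is nonnegative everywhere and bounded below by a positive constant near $(t,\gamma)$. Nearly optimal paths for $\bar V(t,\gamma)$ have bounded effort, so they stay in that neighbourhood for a fixed positive time. Hence $\bar V(t,\gamma)>U(t,\gamma)$. The value $\bar V(t,\gamma)$ is attained, and the set of costs is convex.
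\end{proof}

If $\partial_\mu\phi$ vanishes identically, then $\phi$ depends on time only, and $u^*$ is optimal for the time-consistent problem with data $r$, $F_s$, $G(T;\cdot)$. In every other case part (2) applies at some initial pair. This happens even without interaction.

\begin{example}
Let $d=1$, and let $\Lambda>0$ be a $C^1$ discount function with $\Lambda(0)=1$. Put $S(y)=\Lambda(y)e^{-y/2}$, and let $k$ solve the Volterra equation $k+S'*k+S'=0$ on $[0,T]$, so that $S*k+S=1$. Before normalization, take
\begin{gather*}
a=-\sin x,\qquad R=\Lambda(s-\tau),\qquad G=\Lambda(T-\tau)\langle\cos,\mu\rangle,\\
F=\Lambda(s-\tau)\big\langle k(T-s)\cos-\tfrac12\sin^2,\ \mu\big\rangle .
\end{gather*}
Then \eqref{master} is solved by $u^*=\sin x$ and
\[
\Theta=\Big[\int_t^T\Lambda(s-\tau)e^{-(s-t)/2}k(T-s)\,ds+\Lambda(T-\tau)e^{-(T-t)/2}\Big]\langle\cos,\mu\rangle .
\]
For every $N$, the unique equilibrium without fine is $u^i=\sin X^i$. The normalizing factor is $e^{\Lambda'(0)\tau}$. With $S_1(y)=(\Lambda'(y)-\Lambda'(0)\Lambda(y))e^{-y/2}$, we find
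\[
\partial_\mu\phi(t,\gamma)(x)=-e^{\Lambda'(0)t}\,(S_1*k+S_1)(T-t)\,\sin x .
\]
By uniqueness for Volterra equations, this vanishes identically only if $S_1=0$, that is, only if $\Lambda$ is exponential on $[0,T]$.

For the hyperbolic discount $\Lambda(y)=1/(1+\lambda y)$ with $\lambda>0$, we have $k\ge0$ because $S'\le0$, and $S_1>0$ on $(0,T]$. So Theorem \ref{classical}(2) applies for every $t<T$ and every $\gamma$ not carried by $\{0,\pi\}$.
\end{example}

\section{Concluding Remarks}\label{s6}

Under Assumption \ref{ass}, the mean-field limits of approximate closed-loop equilibria are described by one scalar function $\bar V$, and they exist on every horizon. A short horizon gives uniqueness for the mean-field game of \cite{MZ}, but it does not make this set of limits a singleton.

Three questions are not settled here. We do not identify which equilibrium plans are limits of the exact equilibria without a fine. We do not prove the converse when the error is bounded for each self separately. We do not claim that an equilibrium plan is generated by a Markov feedback $u(t,x,\mu)$. The proofs also use the compactness of the torus, the additive noise and the unconstrained quadratic control cost.

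\end{document}
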